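\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}

\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\rel}{\mathsf{rel}}
\newcommand{\pl}{\mathsf{pl}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{property}{Property}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Lifetime Broadcast Budgets for Event-Triggered Resilient Consensus of Networked Euler-Lagrange Systems on Robust Digraphs}
\author{Claude}
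\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies resilient consensus of uncertain networked Euler-Lagrange systems under $f$-local Byzantine attacks, with the aim of bounding the total number of transmissions. A deterministic event-triggered algorithm is designed for fixed digraphs whose normal agents induce an $(f+1)$-robust subgraph, under finite but otherwise arbitrary delays. After a finite time, the normal agents hold exactly the same parameter of a reference trajectory, which they track asymptotically. For a prescribed $\delta>0$, this parameter is within $\delta/2$ of the coordinatewise range of their initial parameters. Over the infinite horizon, the agent with index $i$ broadcasts $\mathcal{O}(i\log^2(2i)\log(2+\bar w/\delta))$ times per coordinate, where $\bar w$ bounds the initial parameters. This budget does not depend on the attack, the delays, the topology or the number $N$ of agents. Conversely, for every $f\ge1$, deterministic algorithms that tolerate such delays without knowing the topology need a number of broadcasts at some agent that grows polynomially with $N$. For binary initial values, known $N$, $f=\lfloor N/80\rfloor$ and at most two parameter changes per agent, the optimal budget in this class is $\Theta(N)$.
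\end{abstract}

\section{Introduction}

Networks of manipulators, vessels and spacecraft coordinate over channels that are costly to use and open to attack. Event-triggered (ET) communication addresses the cost by letting an agent transmit only when it has something new to report. Under Byzantine attacks, however, what is new is partly decided by the attacker. It is therefore natural to ask how many transmissions an attacker can extract from a normal agent during its whole lifetime.

Resilient consensus on digraphs is usually obtained by discarding extreme values and averaging the rest, as in the mean-subsequence-reduced (MSR) algorithms of \cite{leblanc,vaidya}. Against Byzantine agents, such algorithms succeed exactly when the normal agents induce an $(f+1)$-robust subgraph; see \cite{yuan} for $f$-local attacks, delays and multi-hop relaying. Fu, Wen, Zhao, Zheng and Li \cite{fu} brought this approach to networked Euler-Lagrange (EL) systems. They apply a trimming rule to the auxiliary variable $e^{-St}\eta_i$ of an observer with a neutrally stable matrix $S$. Their main theorem gives asymptotic consensus without Zeno behavior on $(2f+1)$-robust digraphs. It assumes delay-free links and an initial packet from every in-neighbor. It limits the rate of the transmissions but not their total number.

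Other results on reducing communication fall into two groups. The first keeps the MSR structure. In \cite{wang}, a constant term in the triggering threshold saves transmissions but leaves a residual error, and the guaranteed error level is exponential in the network size for a given threshold. In \cite{dibaji}, integer-valued agents agree almost surely by means of randomization, and the convergence time is left open. The second group comes from distributed computing. When all agents can communicate directly, exact agreement with revocable outputs is possible deterministically \cite{angluin}, and approximate agreement takes logarithmically many broadcasts per agent \cite{erbes}. The algorithm of \cite{sakavalas} reaches approximate agreement on general digraphs, but it assumes a known topology and at most $f$ faults in total, and it floods values along all paths. To our knowledge, no available result bounds the number of broadcasts of an agent uniformly over the attacks, the delays and the sizes of an unknown robust digraph.

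The difficulty is to know when to stop. An agent cannot wait for all its in-neighbors, since $f$ of them may stay silent. It cannot count up to the network size, which it does not know. Nor can it trust reports about distant agents.

This paper makes three contributions. First, a counter with agent-dependent step sizes is introduced. When the step sizes sum to less than one, a counter that reaches one certifies a global property of the network. Second, these counters are used to strengthen the main theorem of \cite{fu} (Theorem~\ref{th_main}). Exclusion of Zeno behavior is replaced by an explicit lifetime budget for each agent, and the auxiliary variables become exactly equal. The delays may be unbounded, no initial packets are needed, the references may come from any bounded smooth family, and only the normal subgraph has to be $(f+1)$-robust. In exchange, each agent must know its own index or a bound on $N$, and the agreed parameter is rounded to a grid of prescribed width. Third, limits are proved for all deterministic algorithms that do not know the topology. The graph condition is necessary for those that are safe on every digraph (Theorem~\ref{th_graph}). Under unbounded delays, a common budget $B\ge f\ge1$ is impossible once $N\ge80B^3/f$. It is impossible already for $N\ge80B^2/f$ if, as in the proposed algorithm, a scalar auxiliary variable changes at most twice (Theorem~\ref{th_lower}).

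\emph{Notations}: $\mathbb{R}$, $\mathbb{Z}$ and $\mathbb{N}$ denote the reals, the integers and the nonnegative integers. The $l$-th coordinate of a vector $w$ is $w^l$, and $\|w\|$ and $\|w\|_\infty$ are its Euclidean and maximum norms. The cardinality of a set $\C$ is $|\C|$.

\section{Preliminaries and Problem Statement}

\subsection{Graph Theory}

The agents form a fixed digraph $\G$ without self-loops on $\V=\{1,\dots,N\}$. The set of in-neighbors of agent $i$ is $\N_i$, and $i$ is said to listen to them.

\begin{definition}[\textbf{$r$-robust} \cite{leblanc}]
A nonempty set $\C\subseteq\V$ is $r$-reachable if $|\N_i\setminus\C|\ge r$ for some $i\in\C$. A digraph is $r$-robust if, of any two disjoint nonempty vertex sets, at least one is $r$-reachable.
\end{definition}

\subsection{Euler-Lagrange Systems}

Agent $i$ has position $q_i\in\mathbb{R}^n$ and input $\tau_i\in\mathbb{R}^n$, related by
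\begin{equation}\label{eq_el}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i .
\end{equation}
The functions $M_i$, $C_i$, $g_i$ and the regressor $\Omega_i$ below are continuously differentiable and have the usual properties.

\begin{property}\label{pr_M}
$M_i(q_i)$ is symmetric and positive definite.
\end{property}

\begin{property}\label{pr_skew}
$\dot M_i-2C_i$ is skew-symmetric.
\end{property}

\begin{property}\label{pr_lin}
For a known $\Omega_i$, an unknown constant vector $\varphi_i$ and all $\nu_1,\nu_2\in\mathbb{R}^n$,
\[
M_i\nu_1+C_i\nu_2+g_i=\Omega_i(q_i,\dot q_i,\nu_1,\nu_2)\varphi_i .
\]
\end{property}

\subsection{Attack Model}

An unknown fixed set $\F$ of agents is Byzantine, and the set $\mH=\V\setminus\F$ of normal agents is nonempty. The attacker is omniscient. A Byzantine agent may send anything, or nothing, to each out-neighbor at any time. Throughout, the attack is \emph{$f$-local}: $|\N_i\cap\F|\le f$ for every $i\in\mH$.

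A broadcast of a normal agent reaches each out-neighbor unaltered after a finite delay chosen by the attacker. The delays need not be bounded and need not preserve order. A receiver knows on which of its links a packet arrives.

\begin{definition}[\textbf{closed set}]
A nonempty set $\C\subseteq\mH$ is closed if each of its members has at most $f$ in-neighbors in $\mH\setminus\C$.
\end{definition}

\begin{assumption}\label{as_graph}
The subgraph induced by $\mH$ is $(f+1)$-robust. Equivalently, any two closed sets intersect.
\end{assumption}

\begin{remark}
A closed set is not $(2f+1)$-reachable in $\G$. Hence Assumption~\ref{as_graph} holds on every $(2f+1)$-robust digraph. It is strictly weaker for $f\ge1$. Indeed, the complete digraph on $3f+1$ agents is not $(2f+1)$-robust, but there $|\mH|\ge2f+1$ and a closed set misses at most $f$ normal agents.
\end{remark}

\subsection{Problem Formulation}

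The agents share a family of trajectories $\xi(t,w)\in\mathbb{R}^n$, $t\ge t_0$, with parameter $w\in\mathbb{R}^p$. As in \cite{fu}, they evaluate it on a common time base. Normal agent $i$ starts with its own parameter $w_i$.

\begin{assumption}\label{as_ref}
For each fixed $w$, the function $\xi(\cdot,w)$ is twice continuously differentiable, and it and its derivatives $\dot\xi(\cdot,w)$ and $\ddot\xi(\cdot,w)$ are bounded.
\end{assumption}

The setting of \cite{fu} is the case $\xi(t,w)=e^{St}w$ and $w_i=e^{-St_0}\eta_i(t_0)$, where $S$ is semi-simple with imaginary spectrum.

\begin{problem}\label{pb}
Given $\delta>0$, design an algorithm under which $q_i$ and $\dot q_i$ are bounded and, for some $w^*$ and all $i\in\mH$,
\begin{equation}\label{eq_goal}
q_i(t)-\xi(t,w^*)\to0,\qquad \dot q_i(t)-\dot\xi(t,w^*)\to0 .
\end{equation}
The parameter $w^*$ should lie in the box
\[
\mathcal{Q}_\delta=\prod_{l=1}^{p}\Big[\min_{j\in\mH}w_j^l-\frac\delta2,\ \max_{j\in\mH}w_j^l+\frac\delta2\Big].
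\]
The number of broadcasts of each normal agent on $[t_0,\infty)$ should have a bound that is independent of the attack and the delays.
\end{problem}

Clearly, \eqref{eq_goal} implies the position and velocity consensus required in \cite{fu}. The box condition rules out steering all agents to a preset trajectory.

\section{Main Results}

The algorithm is described first, together with four lemmas. Its performance is then established, and finally the lower bounds are derived.

\subsection{Design of Resilient Consensus Algorithm}

Each normal agent uses a power of two $K_i$, chosen so that
\begin{equation}\label{eq_kraft}
\sum\nolimits_{i\in\mH}1/K_i<1 .
\end{equation}
This requires no knowledge of $N$. Let $d_i=\lfloor\log_2i\rfloor+1$ and take
\begin{equation}\label{eq_Ki}
K_i=\min\{2^k:\ k\in\mathbb{N},\ 2^k\ge2^{d_i-1}d_i(d_i+1)\}.
\end{equation}
Exactly $2^{d-1}$ positive integers have $d_i=d$, and $\sum_{d\ge1}1/(d(d+1))=1$. Thus \eqref{eq_kraft} holds in every finite network, and $K_i<2i\,d_i(d_i+1)$. If a bound $\bar N\ge N$ is known, all agents may instead take the least power of two above $\bar N$, so that $K_i\le2\bar N$. Write $K=\max_{i\in\mH}K_i$. By \eqref{eq_kraft}, $K>|\mH|$.

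\emph{1) Counters.} Counters are named by \emph{tags}, each of which is either \emph{relayed} or \emph{plain}. For a tag $a$, agent $i$ keeps a counter $c_i^a\in\{0,1/K_i,\dots,1\}$, initially zero. For $j\in\N_i$, the register $c_{ij}^a$ is the supremum of the values in $[0,1]$ received from $j$ with tag $a$, and is zero if there are none. The counter changes only by the following rules.
\begin{itemize}
\item[C1)] If $c_i^a=0$ and agent $i$ \emph{proposes} $a$, set $c_i^a=1/K_i$.
\item[C2)] If $c_i^a=0$, the tag is relayed, and $c_{ij}^a>0$ for at least $f+1$ in-neighbors $j$, set $c_i^a=1/K_i$.
\item[C3)] If $0<c_i^a<1$, and $c_{ij}^a<c_i^a$ for at most $f$ in-neighbors $j$, increase $c_i^a$ by $1/K_i$.
\end{itemize}
Agent $i$ has \emph{opened} $a$ if $c_i^a>0$, and has \emph{completed} $a$ if $c_i^a=1$. Rules C2 and C3 are in force for all tags at all times.

\emph{2) ET scheme.} Agent $i$ chooses any $h_i>0$ and acts at the checking instants $\mathcal{T}_i=t_0+h_i\mathbb{N}$. At each of them it reads the packets that arrived strictly earlier. It then applies C1--C3 and advances Algorithm~\ref{alg_search} until no step is enabled. Let $c_i(t)$ be the resulting family of counters. The triggering instants are $t_0^i=t_0$ and
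\begin{equation}\label{eq_event}
t_{k+1}^i=\inf\{t\in\mathcal{T}_i:\ t>t_k^i,\ c_i(t)\ne c_i(t_k^i)\}.
\end{equation}
At a triggering instant, the agent broadcasts one packet with the tags and values of the counters that have changed.

\emph{3) Exchange of symbols.} An exchange has a name $x$. For each symbol $u\in\{-,0,+\}$, it uses a relayed tag $\rel(x,u)$ and a plain tag $\pl(x,u)$. An agent has \emph{approved} $u$ in $x$ once it has completed $\rel(x,u)$. Algorithm~\ref{alg_ex} gives the procedure. All ties are broken by a fixed rule.

\begin{algorithm}[!t]
\caption{$\mathrm{Exchange}(x,u)$ at Normal Agent $i$}\label{alg_ex}
\begin{algorithmic}[1]
\STATE Propose $\rel(x,u)$.
\STATE Wait until a symbol is approved in $x$. Select one such symbol $u'$ and propose $\pl(x,u')$.
\STATE Wait until $\pl(x,u')$ is completed or a symbol $u''\ne u'$ is approved in $x$. Return $\{u'\}$ in the first case and $\{u',u''\}$ otherwise.
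\end{algorithmic}
\end{algorithm}

\emph{4) Search for a common parameter.} Consider the following binary tree of intervals. The root is $\mathbb{R}$, with pivot $0$. An interval $I$ with pivot $\theta$ has the children $I^-=I\cap(-\infty,\theta]$ and $I^+=I\cap[\theta,\infty)$. The pivots of $[y,\infty)$ and $(-\infty,-y]$ are $\max\{1,2y\}$ and $-\max\{1,2y\}$. An interval of length one is a leaf, and the pivot of any other bounded interval is its midpoint. All finite lengths are powers of two, so all pivots are integers.

Each agent runs $p$ copies of Algorithm~\ref{alg_search} in parallel, one per coordinate, with disjoint sets of tags. To \emph{nominate} an integer $y$ means to propose a further relayed tag $\rel(\star,y)$.

\begin{algorithm}[!t]
\caption{Search in Coordinate $l$ at Normal Agent $i$}\label{alg_search}
\begin{algorithmic}[1]
\STATE Set $I\leftarrow\mathbb{R}$, and let $z$ be an integer nearest to $w_i^l/\delta$.
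\WHILE{$I$ is not a leaf}
\STATE Let $\theta$ be the pivot of $I$. Set $u\leftarrow+$ if $z>\theta$, and $u\leftarrow-$ otherwise.
\STATE $Y\leftarrow\mathrm{Exchange}((I,1),u)$.
\STATE If $|Y|=1$, let $u$ be its element. Otherwise set $u\leftarrow0$.
\STATE $Z\leftarrow\mathrm{Exchange}((I,2),u)$.
\STATE If $0\in Z$, set $z\leftarrow\theta$. If $Z=\{0\}$, also nominate $\theta$.
\STATE Wait until a sign $b\in\{-,+\}$ is approved in $(I,2)$.
\STATE Set $I\leftarrow I^b$ and replace $z$ by the nearest point of the new interval.
\ENDWHILE
\STATE Nominate $z$.
\end{algorithmic}
\end{algorithm}

The auxiliary variable $\W_i^l(t)$ equals $w_i^l$ until agent $i$ completes some tag $\rel(\star,y)$ in coordinate $l$. From then on,
\begin{equation}\label{eq_W}
\W_i^l(t)=\delta\max\{y:\ i\text{ has completed }\rel(\star,y)\text{ by }t\}.
\end{equation}

\emph{5) Control law.} Put $\eta_i(t)=\xi(t,\W_i(t))$ and $e_i=q_i-\eta_i$. With derivatives taken at frozen $\W_i$, apply the adaptive law of Slotine and Li \cite{slotine}:
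\begin{equation}\label{eq_ctrl}
\left\{\begin{array}{l}
v_i=\dot\eta_i-\mu_ie_i,\qquad s_i=\dot q_i-v_i,\\[2pt]
\tau_i=-k_is_i+\Omega_i(q_i,\dot q_i,\dot v_i,v_i)\hat\varphi_i,\\[2pt]
\dot{\hat\varphi}_i=-\gamma_i\Omega_i^Ts_i ,
\end{array}\right.
\end{equation}
where $\dot v_i=\ddot\eta_i-\mu_i(\dot q_i-\dot\eta_i)$ and the gains $k_i,\mu_i,\gamma_i$ are positive. A jump of $\W_i$ causes a finite jump of $\tau_i$ and no impulse.

\begin{remark}
Several ingredients are borrowed. The separation into agreement on an auxiliary variable and adaptive tracking follows \cite{fu}. Rule C2 is the amplification step of \cite{bracha,mmr}. Algorithm~\ref{alg_ex} has the form of a crusader agreement \cite{dolev,abraham}. Exponential and binary search driven by graded agreement is the method of \cite{erbes} for complete graphs, and revocable outputs come from \cite{angluin}. The new element is C3 under \eqref{eq_kraft}, which replaces the global quorums used on complete graphs. It is related to the termination counters of \cite{ssp}, which count up to a known diameter in a fault-free network. The choice \eqref{eq_Ki} imitates the codeword lengths of a universal prefix code \cite{elias}.
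\end{remark}

Time is measured in rounds, which are used only in the analysis. Let $T_0=t_0$. Let $T_{k+1}$ be the first time by which every normal agent has had a checking instant that is later than $T_k$ and later than the arrival of all packets sent to it by normal agents up to $T_k$. Each $T_k$ is finite, and $T_k\to\infty$. If the delays between normal agents are at most $\Delta$, then
\begin{equation}\label{eq_round}
T_k\le t_0+k(\Delta+\bar h),\qquad \bar h=\max\nolimits_{i\in\mH}h_i .
\end{equation}
Define also
\[
\bar w=\max\nolimits_{i\in\mH}\|w_i\|_\infty,\qquad m=\lfloor\log_2(1+\bar w/\delta)\rfloor .
\]
The agents need not know $K$, $\Delta$ or $\bar w$. Condition \eqref{eq_kraft} is assumed in the following lemmas, whose proofs are given in the Appendix.

\begin{lemma}\label{lm_counter}
On any digraph, the following hold for every tag $a$.
\begin{itemize}
\item[(a)] If a normal agent has completed $a$ by time $t$, then the normal agents that have opened $a$ by time $t$ include a closed set.
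\item[(b)] If all normal agents have opened $a$ by $T_k$, then all have completed it by $T_{k+K}$.
\item[(c)] If a normal agent has opened $a$, then some normal agent has already proposed it.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lm_relay}
Let Assumption~\ref{as_graph} hold, and let $a$ and $a'$ be relayed tags.
\begin{itemize}
\item[(a)] If one normal agent has completed $a$ by $T_k$, then all have completed it by $T_{k+2K}$.
\item[(b)] If every normal agent has opened $a$ or $a'$ by $T_k$, then one of these tags is completed by all normal agents by $T_{k+2K}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lm_ex}
Consider one exchange.
\begin{itemize}
\item[(a)] On any digraph, if a normal agent has approved $u$, then some normal agent has entered the exchange with input $u$.
\item[(b)] Under Assumption~\ref{as_graph}, no two normal agents return different singletons.
\item[(c)] Under Assumption~\ref{as_graph}, if all normal agents enter by $T_k$ with at most two distinct inputs among them, then all return by $T_{k+4K}$.
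\end{itemize}
\end{lemma}

\begin{lemma}\label{lm_search}
Fix a coordinate, and let $\underline z$ and $\overline z$ be the least and greatest initial values of $z$ among the normal agents.
\begin{itemize}
\item[(a)] On any digraph, a normal agent visits at most $2m+3$ intervals that are not leaves, and nominates only integers in $[\underline z,\overline z]$.
\item[(b)] Under Assumption~\ref{as_graph}, all normal agents visit the same sequence of intervals, and each has nominated by $T_{10(2m+3)K}$. All their nominations lie in $\{y,y+1\}$ for one integer $y$.
\end{itemize}
\end{lemma}

\subsection{Analysis of Resilient Consensus}

\begin{theorem}\label{th_main}
Consider the EL agents \eqref{eq_el} under an $f$-local Byzantine attack and arbitrary finite delays, and let Assumptions~\ref{as_graph} and~\ref{as_ref} hold. Let the normal agents use Algorithm~\ref{alg_search} with \eqref{eq_event}--\eqref{eq_ctrl}, powers of two $K_i$ satisfying \eqref{eq_kraft}, and any positive $\delta,h_i,k_i,\mu_i,\gamma_i$. Then Problem~\ref{pb} is solved. More precisely, there is a $w^*$ such that the following hold for every $i\in\mH$.
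\begin{itemize}
\item[(i)] The broadcasts of agent $i$ are at least $h_i$ apart, and their total number is at most
\begin{equation}\label{eq_budget}
p\,(12m+20)\,K_i .
\end{equation}
\item[(ii)] $\W_i(t)\in\mathcal{Q}_\delta$ for all $t$. If all normal initial parameters lie in $\delta\mathbb{Z}^p$, then $\W_i(t)\in\mathcal{Q}_0$. This item holds on every digraph.
\item[(iii)] Each coordinate of $\W_i$ changes at most twice, and $\W_i(t)=w^*$ after a finite time. Moreover, $\|\W_i(t)-w^*\|_\infty\le\delta$ for all $t\ge T^*:=T_{(20m+32)K}$. If the delays between normal agents are at most $\Delta$, then
\[
T^*\le t_0+(20m+32)K(\Delta+\bar h).
\]
\item[(iv)] The signals $q_i$, $\dot q_i$, $\hat\varphi_i$ and $\tau_i$ are bounded, and \eqref{eq_goal} holds.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Fix a coordinate $l$. By Lemma~\ref{lm_counter}(c), agent $i$ opens only tags proposed by normal agents. By Lemma~\ref{lm_search}, these are at most two nomination tags, together with tags of the exchanges at no more than $2m+3$ intervals.

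Consider one such interval $I$. The normal inputs to $(I,1)$ lie in $\{-,+\}$. By Lemma~\ref{lm_ex}(b), the normal inputs to $(I,2)$ lie in $\{0,b\}$ for one sign $b$. In each exchange, agent $i$ therefore opens at most two relayed tags. It opens at most one plain tag, since C2 does not apply to plain tags. Altogether it opens at most $6(2m+3)+2=12m+20$ tags per coordinate. Each counter increases at most $K_i$ times, and each broadcast reports an increase and occurs in $\mathcal{T}_i$. This proves (i).

By Lemmas~\ref{lm_counter}(c) and~\ref{lm_search}(a), $\W_i^l(t)$ equals $w_i^l$ or lies in $[\delta\underline z,\delta\overline z]$. Rounding moves an initial value by at most $\delta/2$, and does not move a multiple of $\delta$. This proves (ii).

By Lemma~\ref{lm_search}(b), every normal agent has opened $\rel(\star,y)$ or $\rel(\star,y+1)$ by $T_{10(2m+3)K}$, and none ever opens another nomination tag. By Lemma~\ref{lm_relay}(b), one of the two tags is completed by all normal agents by $T^*$. Thus $\W_i^l$ first moves from $w_i^l$ into $\{\delta y,\delta(y+1)\}$, no later than $T^*$. Afterwards it can only move from $\delta y$ to $\delta(y+1)$. Let $y^*$ be the largest integer whose nomination tag is ever completed by a normal agent. By Lemma~\ref{lm_relay}(a), all normal agents complete this tag in finite time. Setting $w^{*l}=\delta y^*$ and using \eqref{eq_round} gives (iii).

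It remains to treat the plant. The signal $\W_i$ is piecewise constant with at most $2p$ jumps. Consider an interval on which it is constant, starting at $t'$. From \eqref{eq_el}, \eqref{eq_ctrl} and Property~\ref{pr_lin}, with $\tilde\varphi_i=\hat\varphi_i-\varphi_i$,
\begin{equation}\label{eq_closed}
M_i\dot s_i+C_is_i=-k_is_i+\Omega_i\tilde\varphi_i,\qquad \dot e_i=-\mu_ie_i+s_i .
\end{equation}
By Property~\ref{pr_skew}, the function
\[
V_i=\frac12s_i^TM_is_i+\frac1{2\gamma_i}\|\tilde\varphi_i\|^2
\]
satisfies $\dot V_i=-k_i\|s_i\|^2$. As long as the solution exists, $\hat\varphi_i$ is therefore bounded and $\int_{t'}^t\|s_i\|^2\le V_i(t')/k_i$. Since
\[
\frac{d}{dt}\|e_i\|^2\le-\mu_i\|e_i\|^2+\frac1{\mu_i}\|s_i\|^2,
\]
the error $e_i$ is bounded, and so is $q_i$ by Assumption~\ref{as_ref}. By Property~\ref{pr_M} and continuity, $M_i(q_i)$ is then uniformly positive definite along the solution, so $s_i$ is bounded. It follows in turn that $v_i$, $\dot q_i$, $\dot v_i$, $\tau_i$ and $\dot s_i$ are bounded. Hence the solution exists on the whole interval.

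The state $(q_i,\dot q_i,\hat\varphi_i)$ is continuous at the finitely many jumps, so boundedness holds on $[t_0,\infty)$. On the last interval, $\W_i=w^*$, $s_i$ is square integrable and $\dot s_i$ is bounded. Barbalat's lemma gives $s_i\to0$. The second equation in \eqref{eq_closed} then gives $e_i\to0$ and $\dot e_i\to0$, which is \eqref{eq_goal}.
\end{IEEEproof}

\begin{remark}
With \eqref{eq_Ki}, the budget \eqref{eq_budget} is $\mathcal{O}(p\,i\log^2(2i)\log(2+\bar w/\delta))$, however large the network is. Because the agreement is exact, no regularity of $\xi$ in $w$ is needed. For instance, $w$ may include the frequency of a sinusoid, so the agents need not share the matrix $S$ in advance. Mere convergence of the frequencies would not suffice, since a mismatch of $\pi/t$ keeps two sinusoids in antiphase.
\end{remark}

\begin{remark}
The time of the last correction, of size $\delta$, is not bounded, and an agent need not know that its value is final. This is consistent with the impossibility of irrevocable deterministic consensus in asynchronous systems \cite{flp}. The theorem also does not bound the memory spent on tags invented by Byzantine in-neighbors.
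\end{remark}

\subsection{Analysis of Fundamental Limits}

In this subsection, $p=1$ and the initial values lie in $\{0,1\}$. A \emph{local algorithm} is any deterministic rule that determines an agent's output $\W_i(t)$ and its broadcasts from the following data: $f$, $N$, its index, its initial value, its number of incoming links, the time, and the packets received earlier with their arrival times and link numbers. Packets and memory may be of any size. The agent is not told the topology or who is at the other end of a link.

A local algorithm is \emph{safe} if, on every digraph and under every $f$-local attack, $|\W_i(t)-b|\le1/4$ for all $t$ and all $i\in\mH$ whenever all normal initial values equal $b$. The proposed algorithm with $\delta=1$ is safe by Theorem~\ref{th_main}(ii). The next result carries the necessity argument of \cite{leblanc,vaidya} over to this class.

\begin{theorem}\label{th_graph}
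Suppose that $\G$ and an $f$-local set $\F$ violate Assumption~\ref{as_graph}. For every safe local algorithm, there are initial values and an attack by $\F$ under which two normal outputs differ by at least $1/2$ at all times.
\end{theorem}

\begin{IEEEproof}
Let $\C_0$ and $\C_1$ be disjoint closed sets. Give the members of $\C_b$ the initial value $b$, and use unit delays. Each Byzantine agent sends to $\C_b$ what it would broadcast as a normal agent with initial value $b$ and no incoming links.

Fix $b$ and consider a second execution, on the digraph obtained by deleting all links into $\F$. The agents in $\C_b\cup\F$ are normal with initial value $b$. Those in $\mH\setminus\C_b$ are Byzantine and repeat their broadcasts from the first execution. This attack is $f$-local because $\C_b$ is closed. The members of $\C_b$ have the same data in both executions, so their outputs stay within $1/4$ of $b$.
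\end{IEEEproof}

Call an execution \emph{admissible} if the digraph has $N$ agents and is $(2f+1)$-robust, the attack is $f$-local, and the delays are finite. A local algorithm is \emph{correct} if two conditions hold in every admissible execution. First, $\W_i(t)-\W_j(t)\to0$ for all $i,j\in\mH$. Second, $\limsup_{t\to\infty}|\W_i(t)-b|\le1/4$ for all $i\in\mH$ whenever all normal initial values equal $b$. Thus only asymptotic agreement is required, and only on the digraphs considered in \cite{fu}.

\begin{theorem}\label{th_lower}
Let $B\ge f\ge1$ be integers. A correct local algorithm has an admissible execution in which some normal agent broadcasts more than $B$ times, provided that
\begin{itemize}
\item[(a)] $N\ge80B^2/f$, and each normal output changes at most twice in every admissible execution; or
\item[(b)] $N\ge80B^3/f$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Suppose that no normal agent ever broadcasts more than $B$ times in an admissible execution. We construct a block of agents that looks from outside like a self-contained network, although it can still be overruled. Placing such blocks in series then yields a contradiction.

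\emph{Step 1: A robustness test.} Suppose that a digraph contains a complete subgraph on $4f+1$ agents, called the \emph{root}. Suppose also that the other agents can be listed so that each has at least $2f+1$ in-neighbors in the root or earlier in the list. Then the digraph is $(2f+1)$-robust. Indeed, a nonempty set that is not $(2f+1)$-reachable must meet the root, as otherwise its first listed member would make it reachable. It then misses at most $2f$ agents of the root, so any two such sets intersect.

In Steps 3--6, Byzantine agents are made to listen to the root only and are listed first. This does not restrict what they send. Agents that are not mentioned are Byzantine and have no out-neighbors.

\emph{Step 2: Blocks.} All links have unit delay, except for \emph{free} links. A free link delivers nothing until it is \emph{connected} to a sender at some time $T$. A packet sent at any time $t$ then arrives at $\max\{T,t+1\}$. A connected link is thus an ordinary link with finite delays. A \emph{block} consists of the following agents, all with the same initial value.
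\begin{itemize}
\item A \emph{hub} of $4f+1$ agents that listen to one another. Each has $f$ free links.
\item A set of $f$ \emph{decoys} that listen to the hub. Every agent of the block that is not a decoy listens to all decoys.
\item One special and $B+2$ ordinary \emph{chains}, each a sequence of $\lceil(B+1)/f\rceil$ \emph{gates}. A gate listens to $f$ hub agents and has $f+1$ \emph{extra} links. One extra link comes from the preceding gate, if there is one, and the others are free. In each chain, $B+1$ of the free links are numbered $0,\dots,B$. The last gate is the \emph{head}. All hub agents listen to the head of the special chain.
\item \emph{Collectors} $L_0,\dots,L_B$, where $L_k$ has $(B+2-k)+f$ free links.
\end{itemize}
Since $B\ge f\ge1$, the number of agents in a block is at most
\[
5f+B+2+(B+3)(B+f)/f\le16B^2/f .
\]

Let $0\le k\le B$, and let $U_0,\dots,U_{k-1}$ be distinct ordinary chains. The other ordinary chains are called \emph{live}. A \emph{run of stage $k$} is an evolution of the block on $[t_0,\infty)$ in which all its agents follow the algorithm and exactly the following connections are made.
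\begin{itemize}
\item For $j\le k$, the collector $L_j$ has one link connected to the head of each ordinary chain other than $U_0,\dots,U_{j-1}$.
\item For $j<k$, link $j$ of every chain other than $U_0,\dots,U_j$ is connected to $L_j$.
\item Link $k$ of the special chain, and of a proper (possibly empty) subset of the live chains, is connected to $L_k$.
\end{itemize}
The live chains whose link $k$ is unconnected are called \emph{waiting}. Each hub agent and each $L_j$ with $j\le k$ has exactly $f$ unconnected links, and each gate has at most $f+1$.

\emph{Step 3: Appending a block.} Take a digraph that passes the test, together with $f+1$ of its normal agents, called feeders. A block with a run of stage $k$ can be appended as follows. Make $L_{k+1},\dots,L_B$ and the decoys Byzantine. The decoys send what they would send as members of the block. Make the connections of the run at their original times. At a time $\lambda$, connect the remaining free links of each normal agent to distinct feeders.

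Each normal agent of the block has exactly $f$ Byzantine in-neighbors. Choose a waiting chain $U_k$ and extend the list by
\[
U_0,\ L_0,\ U_1,\ L_1,\ \dots,\ U_k,\ L_k,\ \text{other chains},\ \text{hub},
\]
with each chain in its own order. A gate is preceded by the $f$ decoys and by the senders on all its $f+1$ extra links. A collector or hub agent is preceded by the $f$ decoys, $f$ feeders and at least one head to which it listens. The enlarged digraph therefore passes the test.

Before $\lambda$, the normal agents of the appended block act as in the run. We may append the block to a bare root of normal agents, with $\lambda$ arbitrarily large. Consequently, every head broadcasts at most $B$ times in any run of any stage.

\emph{Step 4: Forcing broadcasts.} Start with a run of stage $0$ in which all ordinary chains are waiting, and repeat the following. Given the current run, of stage $k$, choose $T$ later than all its connection times and all its head broadcasts.
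\begin{itemize}
\item If just one chain is waiting, name it $U_k$. Pass to stage $k+1$ by making, at time $T$, the required connections for $L_{k+1}$ and for link $k+1$ of the special chain.
\item If several chains are waiting, try each separately by connecting its link $k$ to $L_k$ at time $T$. If in some trial the head of the tried chain broadcasts at or after $T$, keep that one connection. Otherwise stop.
\end{itemize}
No step alters the past. Hence, at the start of stage $k$, the head of every live chain has broadcast at least $k$ times. Stage $B$ starts with two waiting chains, and a successful trial there would give a head $B+1$ broadcasts. So the procedure stops at a run $\rho$ of some stage $k\le B$.

Let $\bar\rho$ be obtained from $\rho$ by connecting link $k$ of all waiting chains at the last chosen time $T$. Only the head of a chain is heard outside that chain, so a failed trial changes nothing outside the tried chain. By induction over unit time intervals, each waiting chain acts in $\bar\rho$ as in its own trial, and all other agents act as in $\rho$. In particular, \emph{the hub makes the same broadcasts in $\rho$ and $\bar\rho$}.

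\emph{Step 5: $\bar\rho$ is realized by an admissible execution.} Declare the hub, the decoys and $L_k$ normal. In the special chain and in each live chain, also declare normal the gate that owns link $k$ and all later gates. The other agents of the block are Byzantine and repeat their broadcasts from $\bar\rho$. Attach the unconnected links of each normal agent to distinct members of a set of $f$ silent Byzantine agents.

Every normal gate has exactly one extra link from a normal agent, namely $L_k$ or the preceding gate. Thus the hub agents, the normal gates and $L_k$ each have exactly $f$ Byzantine in-neighbors, and the decoys have none. Take the hub as the root, and list the Byzantine agents, the decoys, the normal gates and $L_k$ in this order. A gate has at least $3f\ge2f+1$ in-neighbors in the root or earlier, and $L_k$ has at least $2f+1$. The execution is therefore admissible. If $b$ is the initial value of the block, correctness gives
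\begin{equation}\label{eq_hub}
\limsup\nolimits_{t\to\infty}|\W_i(t)-b|\le1/4
\end{equation}
for every hub agent $i$ in $\bar\rho$.

\emph{Step 6: Blocks in series.} Let $J=3$ in case (a) and $J=2B$ in case (b). Take disjoint blocks $\B_0,\dots,\B_J$, where $\B_j$ has initial value $b_j=j\bmod2$ and evolutions $\rho_j$ and $\bar\rho_j$ from Step 4. Take also $f$ silent agents, $2f+1$ \emph{relays} that listen to the hub of $\B_0$, and a \emph{monitor} $o$ that listens to the relays. The relays and the monitor are normal with initial value $0$. This uses at most $16(J+2)B^2/f\le N$ agents.

We define admissible executions $E_0,\dots,E_J$ and times $\sigma_0<\lambda_0<\sigma_1<\lambda_1<\cdots$ recursively. In $E_j$, the block $\B_j$ performs $\bar\rho_j$ as in Step 5. For $r=j-1,\dots,0$, the block $\B_r$ is appended with the run $\rho_r$, with feeders in the hub of $\B_{r+1}$ and with $\lambda=\lambda_r$. The relays and the monitor are listed last.

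The appended agents do not influence $\B_j$. By \eqref{eq_hub} and asymptotic agreement,
\begin{equation}\label{eq_mon}
\limsup\nolimits_{t\to\infty}|\W_o(t)-b_j|\le1/4\quad\text{in }E_j .
\end{equation}
Choose $\sigma_j$, later than all times chosen before, with $|\W_o(\sigma_j)-b_j|<1/2$. Choose $\lambda_j>\sigma_j$ later than all relay broadcasts in $E_j$.

In $E_{j+1}$, the block $\B_j$ follows $\rho_j$ before $\lambda_j$, so its hub broadcasts as in $\bar\rho_j$ until then. Hence the relays and the monitor act identically in $E_j$ and $E_{j+1}$ before $\lambda_j$. By induction, the same is true of $E_j$ and $E_J$.

\emph{Step 7: The contradiction.} In $E_J$, the values $\W_o(\sigma_0),\dots,\W_o(\sigma_J)$ lie alternately below and above $1/2$. In case (a), the monitor thus changes its output at least three times, which is excluded.

In case (b), we claim that for each $j<J$ at least $f+1$ relays broadcast at or after $\lambda_j$ in $E_{j+1}$. Suppose that at most $f$ do. Keeping the digraph of $E_j$, make these relays Byzantine and let them send what they send in $E_{j+1}$. The modified execution is admissible and $\B_j$ is unaffected, so \eqref{eq_mon} still holds with $b_j$. Every other relay broadcasts only before $\lambda_j$ in both $E_j$ and $E_{j+1}$, and does so identically. The monitor therefore has the same data as in $E_{j+1}$, where \eqref{eq_mon} holds with $1-b_j$. This is impossible, and the claim follows.

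These broadcasts fall in $[\lambda_j,\lambda_{j+1})$ and so occur in $E_J$ as well. The $2f+1$ relays then broadcast at least $2B(f+1)>B(2f+1)$ times in $E_J$, and one of them exceeds $B$.
\end{IEEEproof}

\begin{remark}
Let $N\ge80$ and $B=f=\lfloor N/80\rfloor$. By Theorem~\ref{th_lower}(a), every correct local algorithm with at most two output changes needs more than $N/80$ broadcasts at some agent. By Theorem~\ref{th_main} with $\delta=1$ and $K_i\le2N$, the proposed algorithm belongs to this class and uses at most $64N$ per agent. The optimal budget in this class is therefore $\Theta(N)$. Without knowledge of $N$, the choice \eqref{eq_Ki} loses a factor $\mathcal{O}(\log^2N)$. For fixed $f\ge1$, the two lower bounds are $\Omega(N^{1/2})$ and $\Omega(N^{1/3})$. They show that no budget can be the same for all agents and all network sizes, but they do not match \eqref{eq_budget}.
\end{remark}

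\begin{remark}
Withholding packets on selected links to force further transmissions is a classical device for ring networks \cite{burns}. Message lower bounds under one-way link failures appear in \cite{goldreich}. Theorem~\ref{th_lower} relies on unbounded delays and makes no claim about delay-free networks.
\end{remark}

\section{Illustrative Examples}

The following examples are worked by hand and involve no numerical simulation.

First, consider the eight two-link arms of \cite[Sec.~IV]{fu}, where $f=1$, $p=2$ and $\bar w=2$. All normal initial parameters lie in $\frac12\mathbb{Z}^2$. With $\delta=1/2$ and $K_i=16$, we have $m=2$, and Theorem~\ref{th_main} gives $w^*\in[-2,1.5]\times[-2,0.5]$. No normal arm broadcasts more than $1408$ times. This exceeds the counts of 25 to 56 reported in \cite{fu} for one attack over a finite horizon, but it holds for all time, all $1$-local attacks and all finite delays.

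Second, consider the complete digraph on four agents with $f=1$, $\F=\{4\}$ and $K_i=4$. It is not $3$-robust, so the theorem of \cite{fu} does not apply, whereas Theorem~\ref{th_main} does. Suppose that agents 1 and 2 nominate $y$, agent 3 nominates $y+1$, and agent 4 sends nothing for these tags. Agent 3 opens $\rel(\star,y)$ by C2, all three normal agents complete it, and their outputs become $\delta y$. The counter of agent 3 for $y+1$ stays at $1/4$. At any later time, agent 4 may send a positive value for $\rel(\star,y+1)$ to agent 1. Agents 1 and 2 then open this tag in turn, and all three outputs move to $\delta(y+1)$. After that, the attacker cannot change them again.

\section{Conclusion}

A deterministic ET algorithm has been developed for networked EL systems under $f$-local Byzantine attacks and arbitrary finite delays. When the normal subgraph is $(f+1)$-robust, it reaches exact agreement on a rounded reference parameter. Each agent has a lifetime broadcast budget that depends only on its own index, the parameter dimension and the ratio $\bar w/\delta$. For deterministic local algorithms under unbounded delays and $f\ge1$, polynomial growth of the largest budget has been shown to be unavoidable. The optimal order for fixed $f$, and the need for the logarithmic factors when $N$ is unknown, remain open.

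\section*{Appendix}

\subsection{Proof of Lemma~\ref{lm_counter}}

\begin{IEEEproof}
(a) Write $c_j$ for the value of $c_j^a$ at time $t$. We first show that every $j\in\mH$ with $c_j>0$ satisfies
\begin{equation}\label{eq_support}
\big|\{r\in\N_j\cap\mH:\ c_r<c_j-1/K_j\}\big|\le f .
\end{equation}
This is trivial if $c_j=1/K_j$. Otherwise the last increase was made by C3, when at most $f$ registers were below $c_j-1/K_j$. The register for a normal in-neighbor $r$ was at most $c_r$, and \eqref{eq_support} follows.

By \eqref{eq_kraft}, the intervals $(c_j-1/K_j,\,c_j]$, $j\in\mH$, have total length less than one. Some $\vartheta\in(0,1]$ therefore lies in none of them. Let $\C=\{j\in\mH:c_j\ge\vartheta\}$. This set contains the agent that completed $a$, and all its members have opened $a$. For $j\in\C$, the choice of $\vartheta$ gives $c_j-1/K_j\ge\vartheta$. By \eqref{eq_support}, at most $f$ normal in-neighbors of $j$ lie outside $\C$. Hence $\C$ is closed.

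(b) For $\kappa\ge k$, let $c>0$ be the least normal counter at $T_\kappa$, and suppose that $c<1$. All these counter values have been broadcast by $T_\kappa$. Each normal agent thus has a checking instant in $(T_\kappa,T_{\kappa+1}]$ at which only Byzantine in-neighbors can have registers below $c$. There are at most $f$ of them, so by C3 its counter exceeds $c$ after that instant. Every $K_i$ divides $K$, so the least counter grows by at least $1/K$ per round until it reaches one.

(c) The first normal agent to open $a$ has positive registers only for Byzantine in-neighbors. Rule C2 is not enabled for it, so it used C1.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lm_relay}}

\begin{IEEEproof}
Let $\U_\kappa$ and $\U'_\kappa$ be the sets of normal agents that have not opened $a$ and $a'$, respectively, by $T_\kappa$. If $\U_\kappa$ is nonempty and not closed, one of its members has $f+1$ normal in-neighbors that have opened $a$. Rule C2 then gives $|\U_{\kappa+1}|<|\U_\kappa|$. The same holds for $\U'_\kappa$.

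(a) By Lemma~\ref{lm_counter}(a), for $\kappa\ge k$ the set $\U_\kappa$ is disjoint from a closed set. By Assumption~\ref{as_graph}, it is not closed. Since $|\mH|<K$, the set $\U_{k+K}$ is empty, and Lemma~\ref{lm_counter}(b) applies.

(b) For $\kappa\ge k$, the sets $\U_\kappa$ and $\U'_\kappa$ are disjoint. While both are nonempty, at least one is not closed, so $|\U_\kappa|+|\U'_\kappa|$ decreases. This sum is at most $|\mH|<K$. One of the two sets is therefore empty at $\kappa=k+K$, and Lemma~\ref{lm_counter}(b) applies to its tag.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lm_ex}}

\begin{IEEEproof}
Let $x$ be the name of the exchange. Part (a) is Lemma~\ref{lm_counter}(c) for the tag $\rel(x,u)$.

(b) If a normal agent returns $\{u\}$, it has completed $\pl(x,u)$. By Lemma~\ref{lm_counter}(a), the normal agents that open this tag include a closed set. Each normal agent opens at most one plain tag of $x$. Two different singletons would thus give two disjoint closed sets.

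(c) By Lemma~\ref{lm_relay}(b), some symbol $u$ is approved by all normal agents by $T_{k+2K}$. By then, each has selected a symbol in line 2. If all selected $u$, then all complete $\pl(x,u)$ by $T_{k+3K}$, by Lemma~\ref{lm_counter}(b). Otherwise some normal agent has approved another symbol by $T_{k+2K}$. By Lemma~\ref{lm_relay}(a), every normal agent then has two approved symbols by $T_{k+4K}$. In both cases, the wait in line 3 has ended by $T_{k+4K}$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lm_search}}

\begin{IEEEproof}
(a) We show, by induction over the steps of the normal agents in time order, that each of them maintains
\begin{equation}\label{eq_inv}
z\in I\cap\mathbb{Z}\cap[\underline z,\overline z].
\end{equation}
This holds initially, and only lines 7 and 9 change $z$ or $I$.

Suppose that $0\in Z$ in line 7. By Lemma~\ref{lm_ex}(a), some normal agent entered $(I,2)$ with $0$, and so had approved both signs in $(I,1)$. By the same lemma, normal agents entered $I$ with values $z'\le\theta$ and $z''>\theta$. Hence $\theta\in[\underline z,\overline z]$.

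Suppose next that an agent moves to $I^b$ in line 9. Some normal agent entered $(I,2)$ with $b$, and so some normal agent entered $(I,1)$ with $b$. The latter held a value $z'\in I^b\cap[\underline z,\overline z]$. The point of $I^b$ nearest to $z$ is an integer between $z$ and $z'$. This proves \eqref{eq_inv}. Every nominated integer is a current value of $z$, so it lies in $[\underline z,\overline z]$.

By \eqref{eq_inv}, each visited interval contains a point of modulus at most $\bar w/\delta+1/2<2^{m+1}$. On the positive side, the only unbounded intervals that can be visited are $\mathbb{R}$, $[0,\infty)$ and $[2^k,\infty)$ with $0\le k\le m$. The first bounded interval visited has length at most $2^m$, so at most $m$ bounded intervals precede a leaf. The negative side is symmetric, and the total is at most $2m+3$. In particular, normal agents can propose only finitely many tags, so only finitely many steps occur at any checking instant.

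(b) Suppose that all normal agents have entered an interval $I$, not a leaf, by $T_k$. By Lemma~\ref{lm_ex}, all return from $(I,1)$ by $T_{k+4K}$, and their inputs to $(I,2)$ lie in $\{0,b\}$ for one sign $b$. They therefore all return from $(I,2)$ by $T_{k+8K}$, and no symbol outside $\{0,b\}$ is ever approved there. Hence $I^b$ is the only child that a normal agent can enter. If one enters it, all eventually do, by Lemma~\ref{lm_relay}(a). By induction, all visit the same sequence of intervals.

At $T_{k+8K}$ there are two possibilities. Either all normal agents have obtained $Z=\{0\}$, and so have nominated, or one of them has approved $b$. In the second case, all enter $I^b$ by $T_{k+10K}$. An agent that enters a leaf nominates at once. With (a), it follows that every normal agent has nominated by $T_{10(2m+3)K}$.

If no normal agent ever obtains $Z=\{0\}$, all nominations are made at the common leaf $[y,y+1]$. By \eqref{eq_inv}, they lie in $\{y,y+1\}$.

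Otherwise, let $I$ be the first interval in the common sequence at which some normal agent obtains $Z=\{0\}$, and let $\theta$ be its pivot. By Lemma~\ref{lm_ex}(b), no normal agent obtains $\{b\}$ there. Every normal agent thus has $0\in Z$ and sets $z=\theta$. Line 9 leaves this value unchanged, since $\theta\in I^b$.

Now suppose that all normal agents enter a later interval $I'$, not a leaf, with $z=\theta$. They all use the same sign $b'$ in line 3. By Lemma~\ref{lm_ex}(a), they obtain $Y=Z=\{b'\}$. They make no nomination at $I'$ and move to a child that contains $\theta$, so $z$ is again unchanged. Consequently, every nomination equals $\theta$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{leblanc}
H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~4, 2013.

\bibitem{vaidya}
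N.~H. Vaidya, L.~Tseng, and G.~Liang, ``Iterative approximate Byzantine consensus in arbitrary directed graphs,'' in \emph{Proc. ACM PODC}, 2012, arXiv:1201.4183.

\bibitem{yuan}
L.~Yuan and H.~Ishii, ``Asynchronous approximate Byzantine consensus: A multi-hop relay method and tight graph conditions,'' arXiv:2403.07640, 2024.

\bibitem{fu}
Y.~Fu, G.~Wen, D.~Zhao, W.~X. Zheng, and X.~Li, ``Event-triggered resilient consensus of networked Euler-Lagrange systems under Byzantine attacks,'' arXiv:2507.15283, 2025.

\bibitem{wang}
Y.~Wang and H.~Ishii, ``Resilient consensus through event-based communication,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~7, no.~1, 2020, arXiv:1811.00691.

\bibitem{dibaji}
S.~M. Dibaji, H.~Ishii, and R.~Tempo, ``Resilient randomized quantized consensus,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~8, 2018, arXiv:1710.06994.

\bibitem{angluin}
D.~Angluin, M.~J. Fischer, and H.~Jiang, ``Stabilizing consensus in mobile networks,'' in \emph{Proc. DCOSS}, 2006.

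\bibitem{erbes}
M.~Mizrahi Erbes and R.~Wattenhofer, ``Asynchronous approximate agreement with quadratic communication,'' arXiv:2408.05495, 2024.

\bibitem{sakavalas}
D.~Sakavalas, L.~Tseng, and N.~H. Vaidya, ``Asynchronous Byzantine approximate consensus in directed networks,'' in \emph{Proc. ACM PODC}, 2020, arXiv:2004.09054.

\bibitem{slotine}
J.-J.~E. Slotine and W.~Li, ``On the adaptive control of robot manipulators,'' \emph{Int. J. Robot. Res.}, vol.~6, no.~3, 1987.

\bibitem{bracha}
G.~Bracha, ``Asynchronous Byzantine agreement protocols,'' \emph{Inf. Comput.}, vol.~75, no.~2, 1987.

\bibitem{mmr}
A.~Most\'efaoui, H.~Moumen, and M.~Raynal, ``Signature-free asynchronous binary Byzantine consensus with $t<n/3$, $O(n^2)$ messages, and $O(1)$ expected time,'' \emph{J. ACM}, vol.~62, no.~4, 2015.

\bibitem{dolev}
D.~Dolev, ``The Byzantine generals strike again,'' \emph{J. Algorithms}, vol.~3, no.~1, 1982.

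\bibitem{abraham}
I.~Abraham, N.~Ben-David, and S.~Yandamuri, ``Efficient and adaptively secure asynchronous binary agreement via binding crusader agreement,'' in \emph{Proc. ACM PODC}, 2022.

\bibitem{ssp}
B.~Szymanski, Y.~Shi, and N.~S. Prywes, ``Synchronized distributed termination,'' \emph{IEEE Trans. Softw. Eng.}, vol.~SE-11, no.~10, 1985.

\bibitem{elias}
P.~Elias, ``Universal codeword sets and representations of the integers,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, 1975.

\bibitem{flp}
M.~J. Fischer, N.~A. Lynch, and M.~S. Paterson, ``Impossibility of distributed consensus with one faulty process,'' \emph{J. ACM}, vol.~32, no.~2, 1985.

\bibitem{burns}
J.~E. Burns, ``A formal model for message passing systems,'' Indiana University, Tech. Rep. 91, 1980.

\bibitem{goldreich}
O.~Goldreich and D.~Sneh, ``On the complexity of global computation in the presence of link failures: The case of uni-directional faults,'' in \emph{Proc. ACM PODC}, 1992.

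\end{thebibliography}

\end{document}
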